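# Exact Fixed-Time Cooperative Tracking for Perturbed Integrator Chains by Output Feedback of Linear Growth: A Memory-Based Generator Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that exact fixed-time consensus tracking needs neither superlinear feedback nor a clock. The agents are integrator chains of any order $r\ge2$ with matched uncertainties of known bounds. The graph is fixed, directed and rooted at the leader. Each follower measures one weighted sum of relative positions and sends no messages. Firstly, a sliding mode controller is constructed that tolerates arbitrarily unequal gains across the network. Secondly, an observer with the same property is designed. Thirdly, both are driven by a scalar fading memory of the local error. The resulting protocol is time-invariant, discontinuous and of linear growth. When tuned from the network size and a bound on one graph parameter, it makes all tracking errors exactly zero by an assigned time, from every initial state of the agents and the controllers. Its peak input grows at most linearly with the initial state. Finally, the closed loop is proved to be globally practically stable under bounded noise and sufficiently small delays and sampling periods, with a margin independent of the initial state. No memoryless time-invariant fixed-time controller satisfies such an estimate.

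## I. Introduction

In distributed consensus tracking, followers must reproduce the motion of a leader that only some of them can sense. When the task has a deadline and the initial errors are unknown, the settling time should be bounded uniformly over all initial states. This is the fixed-time property [2].

Two mechanisms are standard. The first uses feedback that grows faster than linearly in the error [2], [3]. It has been applied to second-order and high-order networks [4], [5]. Its inputs grow superlinearly with the initial error, and sampling destroys global stability [7]. The second uses a gain that becomes infinite at the deadline [6]. It needs a clock, and arbitrarily small measurement noise can cause arbitrarily large deviations [8].

Time-based generators were brought into consensus control to reduce the input magnitude [9]. Chen, Zhao, Wen, Shi and Yu [1] developed them for disturbed double integrators, including directed networks. Their generator gain is bounded, so it reduces the error at the deadline only by a fixed factor. Their design also uses synchronized clocks, relative velocities and communicating observers. The residual reflects a general obstruction: the complete state of a system of linear growth cannot reach zero in a uniformly bounded time. Sharp forms of this fact are given in [10].

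Several partial remedies are known. The bounded time-varying gains of [11] rely on an underlying autonomous fixed-time law. The gain of [12] is computed from the initial state. Linear delayed feedback [13], [14] gives fixed-time convergence for linear plants, but it stores a signal history and does not reject unknown bounded inputs exactly.

This paper starts from the observation that the obstruction concerns the *complete* state, whereas the task concerns only the tracking error. Three contributions are made, for fixed leader-rooted digraphs and matched uncertainties with known bounds. Firstly, Theorem 1 gives exact fixed-time tracking at every order $r\ge 2$ by a time-invariant protocol of linear growth, using relative positions only and no communication. To the author's knowledge, this is new even for one disturbed double integrator. Secondly, Theorem 2 gives a sampling and delay margin for practical stability that is valid for all initial states. Proposition 1 shows that memory is necessary and that linear dependence of the input on the initial error is optimal. Finally, Corollary 1 treats average tracking on strongly connected digraphs, where labels and communication are used.

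Several ingredients are borrowed. Switching gains generated from the error are classical in adaptive sliding mode control [15], and reaching times for the scalar integral law are studied in [16]. Gains generated by norm observers appear in [17]. The sliding surface modifies Korobov's controllability function [18]. The observer is Levant's differentiator [19] with linear terms and a variable gain, as in [20], and is analysed recursively in the spirit of [3]. Weighted 1-norms are a known tool for multi-input relay systems [21]. The new steps are a dissipation inequality that holds for every subgroup of high-order agents, whatever their gains, and the argument that turns it into a uniform deadline.

Section II gives the preliminaries, Section III the results and proofs, Section IV two examples, and Section V the conclusions.

## II. Mathematical Preliminaries

### A. Notations

The symbol $\|\cdot\|$ denotes the 1-norm, $|y|_P=(y^TPy)^{1/2}$, and $\mathbb 1[\cdot]$ is an indicator. In the closed loop, $\operatorname{sgn}(0)$ may take any value in $[-1,1]$. The positive constants $c,C$ may change from line to line. They never depend on the trajectory, on the gain $K$, or on the bound $d_{\max}$ introduced below.

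Differential relations hold almost everywhere (a.e.). Two absolutely continuous functions have equal derivatives a.e. on the set where they agree. This fact is used to differentiate maxima and to treat sliding motions.

**Lemma 1.** Let $f\ge0$ be continuous on a compact interval and locally Lipschitz on $\{f>0\}$, with $\dot f$ bounded above there. Then $f$ is absolutely continuous, and $\dot f=0$ a.e. on $\{f=0\}$.

*Proof.* For $\varepsilon>0$, the function $\max\{f,\varepsilon\}$ is Lipschitz with derivative $\dot f\,\mathbb 1[f>\varepsilon]$. Integrate and let $\varepsilon\downarrow0$, applying monotone convergence to the positive and negative parts. This gives $f(t)-f(t')=\int_{t'}^t\dot f\,\mathbb 1[f>0]$. ∎

### B. Graph Theory

Node $0$ is the leader and nodes $1,\dots,n$ are the followers. Let $a_{ij}>0$ if follower $i$ senses agent $j\ne i$, and $a_{ij}=0$ otherwise.

**Assumption 1.** The graph is fixed and has a directed spanning tree rooted at the leader.

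Each follower normalizes its weights so that $\sum_{j=0}^na_{ij}=1$. Under Assumption 1, the matrix $\mathcal A=[a_{ij}]_{i,j=1}^n$ has spectral radius less than one. Hence $H=I-\mathcal A$ has the nonnegative inverse $\sum_{k\ge0}\mathcal A^k$. The vector $p=H^{-T}\mathbf 1$ satisfies

$$p_j=1+\sum_{i=1}^np_ia_{ij}\ge1. \tag{1}$$

Let $\bar p$ be a known upper bound on $\max_jp_j$. Then $\|H\|\le\bar p$ and $\|H^{-1}\|\le\bar p$.

### C. Memory-Based Generator

For the classical adaptive loop $\dot x=-K\operatorname{sgn}x$, $\dot K=|x|$, $K\ge0$, the point $(|x|,K)$ rotates at unit angular speed until $x=0$. Thus $x$ vanishes within time $\pi/2$ although the equations have linear growth. The effective gain $K/|x|$ becomes infinite, but no signal does.

The generator used here is the stable filter

$$\dot m=\mu(\text{local error magnitude}-m),\qquad m\ge0.$$

If it forgets more slowly than the network converges, the ratio of $m$ to the network error increases monotonically. This ratio replaces the time-based gain. The difficulty is that different agents hold unrelated values of $m$, and the input of one agent disturbs the controllers and observers of others.

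### D. Problem Description

For an integer $r\ge2$, consider

$$x_0^{(r)}=u_0,\qquad x_i^{(r)}=b_iu_i+d_i,\quad i=1,\dots,n. \tag{2}$$

Put $e_i=x_i-x_0$, and let $\mathbf e$ collect all $e_i^{(k)}$ with $0\le k<r$.

**Assumption 2.** The unknown signals satisfy

$$1\le b_i\le b_{\max},\qquad |d_i-u_0|\le d_{\max}+L\|\mathbf e\|,$$

with known $b_{\max}\ge1$ and $d_{\max},L\ge0$.

The setting of [1] is $r=2$, $b_i=1$, $L=0$. The term $L\|\mathbf e\|$ allows a common, unknown, globally Lipschitz drift.

Follower $i$ measures only

$$z_i=\sum_{j=0}^na_{ij}(x_i-x_j)=(He)_i .$$

Write $\zeta_{i,j}=z_i^{(r-j)}$ and $\zeta_i=(\zeta_{i,1},\dots,\zeta_{i,r})$, so the measured component comes last.

**Definition 1.** A protocol achieves *exact fixed-time tracking by time $T$* if $\mathbf e(t)=0$ for all $t\ge T$, along every solution and from every initial state of the agents and controllers. It has *linear growth* if each controller's output and state derivative are bounded by an affine function of the norms of its measurement and state.

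## III. Main Results

Subsections A and B concern one agent, so the index $i$ is omitted. There, $\zeta$ and the gain $K\ge0$ are arbitrary locally Lipschitz signals with $\dot\zeta_j=\zeta_{j-1}$, where $\zeta_0=z^{(r)}$.

### A. Sliding Mode Control With a Variable Gain

Put $v=\zeta_1$ and $y=(\zeta_2,\dots,\zeta_r)$. Then $\dot y=Ay+Bv$, where $A$ is the lower shift matrix and $B$ is the first unit vector. Let $E=\operatorname{diag}(1,\dots,r-1)$ and

$$\varphi(t)=e^{-At}B,\qquad G_0=\int_0^1\varphi\varphi^Tdt,\qquad G=\int_0^1(1-t)\varphi\varphi^Tdt .$$

Both matrices are positive definite. Since $\varphi'=-A\varphi$ and $t\varphi'=(E-I)\varphi$, integration by parts gives

$$AG+GA^T=BB^T-G_0,\qquad EG+GE=G_0.$$

Set $\kappa=\frac12G^{-1}B$ and $A_c=A-B\kappa^T$. Let $P$ be a multiple of $G^{-1}$ such that $\max\{\|y\|,|\kappa^Ty|\}\le|y|_P$ for all $y$. Then, for a positive definite $Q$,

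$$PA_c+A_c^TP=-Q,\qquad PE+EP=Q. \tag{3}$$

For $y\neq0$, the norm $|h^Ey|_P$ increases with $h$ by (3). Hence there is a unique $h\ge1$ with

$$(h-1)\,|h^Ey|_P=K, \tag{4}$$

and it depends smoothly on $(y,K)$. Define

$$N=|h^Ey|_P,\qquad \psi=\kappa^Th^Ey,\qquad s(\zeta,K)=v+\psi, \tag{5}$$

with $N=\psi=0$ when $y=0$. These functions are positively homogeneous of degree one in $(\zeta,K)$.

**Lemma 2.** The functions $N,\psi$ are continuous, and

$$\max\{\|y\|,|\psi|\}\le N\le C(\|y\|+K),\qquad |\psi-\kappa^Ty|\le CK. \tag{6}$$

Where $y\ne0$,

$$\begin{aligned}\dot N&\le-c_1(N+K)+C_1(h|s|+|\dot K|),\\ |\dot N|+|\dot\psi|&\le C_1(N+K+h|s|+|\dot K|).\end{aligned} \tag{7}$$

The constants depend only on $r$.

*Proof.* Put $\bar y=h^Ey$. Then $\|y\|\le\|\bar y\|\le N$ and $|\psi|\le N$. Since $1-h^{-j}\le j(h-1)$, equation (4) gives $\|\bar y-y\|\le(r-1)K$. This proves (6).

For every $h_0>1$, the cases $h\le h_0$ and $h>h_0$ give

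$$N\le\max\{Ch_0^{r-1}\|y\|,\ K/(h_0-1)\}.$$

Continuity at $y=0$ follows.

With $\chi=\dot h/h$, one has $\dot{\bar y}=h(A_c\bar y+Bs)+\chi E\bar y$. Let $\alpha=\bar y^TQ\bar y/(2N^2)$, which lies between two positive constants, and $\alpha'=\bar y^TPB/N$, which is bounded. By (3) and (4),

$$\dot N=-\alpha hN+\alpha'hs+\alpha\chi N,\qquad \chi N=\frac{\dot K-(h-1)\dot N}{h},\qquad hN=N+K.$$

Therefore

$$\big(1+\alpha(1-h^{-1})\big)\dot N=-\alpha(N+K)+\alpha'hs+\alpha\dot K/h .$$

This yields both bounds on $\dot N$. The bound on $\dot\psi=\kappa^T\dot{\bar y}$ then follows from $|\chi|N\le|\dot K|+|\dot N|$. ∎

The next lemma gives a storage function that is drained by the agent's own input $q$ almost as fast as it can be filled by an external input $w$. These two coefficients must be nearly equal for (1) to be useful on an arbitrary digraph.

**Lemma 3.** Let $0<\delta\le1/4$ and $R=(K+\|\zeta\|)\mathbb 1[\zeta\ne0]$. There are $\gamma>0$ and a continuous function $\ell(\zeta,K)$, with $\|\zeta\|/2\le\ell\le CR$, that have the following property. Suppose $\dot v=-q+w$ and

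$$q\operatorname{sgn}s\ge\tfrac\gamma2(K+|s|)\quad\text{whenever }s\ne0. \tag{8}$$

Then $\ell$ is locally absolutely continuous in time, and

$$\dot\ell\le-(1-2\delta)|q|+|w|-R+C|\dot K|\,\mathbb 1[\zeta\ne0]. \tag{9}$$

The constants, including $\gamma$, depend only on $r$ and $\delta$.

*Proof.* Choose $M_0\ge2$ with $M_0c_1\ge C_1+2$, and define

$$\ell=\max\{|v|,\ (1-\delta)|s|+M_0N\}.$$

The bounds on $\ell$ follow from (6). Near a point with $y=0$ and $v\ne0$, one has $\ell=|v|$. Thus $\ell$ is locally Lipschitz wherever $\zeta\ne0$. There are three cases.

*Case 1: $\ell=|v|>0$.* Here $|v|\ge2N$. Hence $s$ has the sign of $v$, and $\|\zeta\|\le\frac32|v|\le3|s|$. It follows that $\dot\ell\le-|q|+|w|$. If $\gamma\ge6/\delta$, then (8) gives $\delta|q|\ge R$, and (9) holds.

*Case 2: $\ell>|v|$.* Here $y\ne0$. From $|s|\le|v|+N<\ell+N$ one obtains $\delta|s|\le(M_0+1)N$. Consequently,

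$$h|s|=|s|+K|s|/N\le\frac{M_0+1}{\delta}(|s|+K). \tag{10}$$

Moreover,

$$\tfrac d{dt}|s|\le-|q|+|w|+|\dot\psi|.$$

For $s\ne0$ this follows from (8). On $\{s=0\}$ it holds a.e. because $\dot s=0$ forces $|q|\le|w|+|\dot\psi|$. By (7) and the choice of $M_0$,

$$\dot\ell\le-(1-\delta)|q|+|w|-2(N+K)+C(h|s|+|\dot K|).$$

Since $R\le K+2N+|s|$ and $h\ge1$, the term $-2(N+K)$ may be replaced by $-R$ after increasing $C$. By (8) and (10), $Ch|s|\le\delta|q|$ when $\gamma$ is large enough. This gives (9).

*Case 3: $\zeta=0$.* In the first two cases, $\dot\ell$ is bounded on compact time intervals by (7) and (10). Lemma 1 therefore applies. On $\{\zeta=0\}$ one has $\dot\ell=\dot v=0$ a.e., so $|q|=|w|$ and (9) holds. ∎

### B. Observer With a Variable Gain

For $j\ge1$, define

$$g_j(a)=\max\{|a|,\ K^{1/j}|a|^{1-1/j}\}\operatorname{sgn}a .$$

Only $g_1(a)=\max\{|a|,K\}\operatorname{sgn}a$ is discontinuous, and $|g_j(a)|\le|a|+K$. For $\Gamma\ge1$, the observer is

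$$\dot{\hat\zeta}_j=\hat\zeta_{j-1}-\Gamma^{2-j}\phi_{j-1},\quad j=1,\dots,r,\qquad \hat\zeta_0=0, \tag{11}$$

where

$$\phi_r=\Gamma^{r-1}(\hat\zeta_r-z),\qquad \phi_{j-1}=g_j(\lambda_j\phi_j). \tag{12}$$

The scaled errors $\tilde\zeta_j=\Gamma^{j-1}(\hat\zeta_j-\zeta_j)$ satisfy

$$\dot{\tilde\zeta}_j=\Gamma(\tilde\zeta_{j-1}-\phi_{j-1}),\qquad\tilde\zeta_0=-z^{(r)}/\Gamma,\qquad\phi_r=\tilde\zeta_r. \tag{13}$$

Put $\tilde\zeta=(\tilde\zeta_1,\dots,\tilde\zeta_r)$ and $S=(K+\|\tilde\zeta\|)\mathbb 1[\tilde\zeta\ne0]$.

**Lemma 4.** There are gains $\lambda_1,\dots,\lambda_r$ and a continuous function $W(\tilde\zeta,K)$, with $c\|\tilde\zeta\|\le W\le CS$, that is locally absolutely continuous along (13) and satisfies

$$\dot W\le-c\Gamma S+C|z^{(r)}|+C|\dot K|\,\mathbb 1[\tilde\zeta\ne0]. \tag{14}$$

The gains and constants depend only on $r$.

*Proof.* Rescaling time in (13) reduces the claim to $\Gamma=1$. Define

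$$\langle a\rangle_k=\max\{|a|,K^{1-1/k}|a|^{1/k}\}.$$

For a number $W>0$, put $\tau=W/\max\{W,K\}$ and $\tau'=K/\max\{W,K\}$. Direct substitution shows that $\langle a\rangle_k\le W$ is equivalent to $|a|\le W\tau^{k-1}$, and that

$$g_k(W\tau^{k-1}a)=W\tau^{k-2}\bar g_k(a),\qquad \bar g_k(a)=\max\{\tau|a|,(\tau')^{1/k}|a|^{1-1/k}\}\operatorname{sgn}a. \tag{15}$$

The pair $(\tau,\tau')$ lies in the compact subset of $[0,1]^2$ on which $\max\{\tau,\tau'\}=1$. For $k\ge2$, each point of this set gives an increasing homeomorphism $\bar g_k$ of $\mathbb R$.

By induction on $j$, we construct $\lambda_j\ge1$, $\delta_j\in(0,1)$ and a continuous function $W_j(\tilde\zeta_1,\dots,\tilde\zeta_j,K)$ with two properties.

- (a) $W_j$ is locally Lipschitz where positive, and lies between constant multiples of $\max_{1\le k\le j}\langle\tilde\zeta_k\rangle_k$.
- (b) Let any signal $\phi_j$ drive the first $j$ equations. At a.e. time with $W_j>0$ and $|\phi_j-\tilde\zeta_j|\le\delta_jW_j\tau^{j-1}$, where $\tau$ is computed from $W_j$,

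$$\dot W_j\le-c\max\{W_j,K\}+C(|\tilde\zeta_0|+|\dot K|). \tag{16}$$

For $j=1$, take $W_1=|\tilde\zeta_1|$, $\delta_1=1/2$ and $\lambda_1=2$. Under the condition in (b), $\phi_0$ has the sign of $\tilde\zeta_1$ and magnitude at least $\max\{W_1,K\}$. This gives (16).

Given stage $j$, let $M,\lambda\ge1$ be constants chosen below. Put $\lambda_{j+1}=\lambda$, $\delta_{j+1}=1/(2M\lambda)$ and

$$\sigma=\lambda\tilde\zeta_{j+1}-g_{j+1}^{-1}(\tilde\zeta_j),\qquad W=W_{j+1}=\max\{W_j,\langle M\sigma\rangle_{j+1}\}.$$

The inverse is $g_{j+1}^{-1}(a)=a\min\{1,|a|/K\}^{1/j}$, read as $a$ when $K=0$. It is jointly Lipschitz in $(a,K)$ and satisfies $\langle g_{j+1}^{-1}(a)\rangle_{j+1}=\langle a\rangle_j$. Also $\langle\theta a\rangle_k\le\theta\langle a\rangle_k$ for $\theta\ge1$. These facts give the comparison in (a). Where $W>0$, each entry of the maximum is either positive, and so locally Lipschitz, or inactive nearby. Thus (a) holds.

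For (b), suppose that $W>0$ and $|\phi_{j+1}-\tilde\zeta_{j+1}|\le\delta_{j+1}W\tau^j$. Since $W\ge W_j$,

$$|\tilde\zeta_k|\le CW\tau^{k-1},\qquad 1\le k\le j, \tag{17}$$

with $C$ independent of $M$ and $\lambda$. Define $a,a'$ by

$$g_{j+1}^{-1}(\tilde\zeta_j)=W\tau^ja,\qquad\lambda\phi_{j+1}=W\tau^j(a+a').$$

By (15) and (17), $|a|\le C'$, with $C'$ independent of $M$ and $\lambda$. Furthermore,

$$\frac{|\sigma|}{W\tau^j}\le\frac1M,\qquad\Big|a'-\frac{\sigma}{W\tau^j}\Big|\le\frac1{2M},$$

and

$$\phi_j-\tilde\zeta_j=W\tau^{j-1}\big[\bar g_{j+1}(a+a')-\bar g_{j+1}(a)\big].$$

By uniform continuity, choose $M$ so that the bracket has magnitude at most $\delta_j$ whenever $|a|\le C'$ and $|a'|\le2/M$. By compactness and strict monotonicity, its magnitude is at least some $\vartheta>0$ if also $|a'|\ge1/(2M)$. Neither $M$ nor $\vartheta$ depends on $\lambda$.

In particular, $|\phi_j-\tilde\zeta_j|\le\delta_jW\tau^{j-1}$. On $\{W=W_j\}$, the induction hypothesis therefore gives (16) for $W$.

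On $\{W>W_j\}$, one has $|\sigma|=W\tau^j/M$. Then $a'$ has the sign of $\sigma$ and $|a'|\ge1/(2M)$, so

$$\dot{\tilde\zeta}_{j+1}\operatorname{sgn}\sigma\le-\vartheta W\tau^{j-1}.$$

Also $|\phi_j|\le CW\tau^{j-1}$, so $|\phi_{j-1}|\le CW\tau^{j-2}$ by (15). With (17), this gives

$$|\dot{\tilde\zeta}_j|\le CW\tau^{j-2}+\tau^{j-1}|\tilde\zeta_0|.$$

By (17), the local Lipschitz constants of $g_{j+1}^{-1}$ at $\tilde\zeta_j$ are at most $C\tau$ in its argument and $C\tau^j$ in $K$. Since $W/\tau=\max\{W,K\}$,

$$\tfrac d{dt}|\sigma|\le\tau^j\Big[-(\lambda\vartheta-C)\max\{W,K\}+C(|\tilde\zeta_0|+|\dot K|)\Big],$$

with $C$ independent of $\lambda$. Choose $\lambda$ so that $\lambda\vartheta\ge C+1$. Differentiating $W=\langle M\sigma\rangle_{j+1}$ gives

$$\dot W\le\theta M\tau^{-j}\tfrac d{dt}|\sigma|+|\dot K|,\qquad\theta\in\{1,\tfrac1{j+1}\}.$$

This proves (16) and completes the induction.

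At $j=r$, the condition in (b) holds automatically because $\phi_r=\tilde\zeta_r$. Take $W=W_r$. The inequalities $|a|\le\langle a\rangle_k\le|a|+K$ and Lemma 1 give the remaining assertions. ∎

### C. Fixed-Time Distributed Consensus Tracking Control

Follower $i$ has the states $\hat\zeta_i\in\mathbb R^r$ and $m_i\ge0$. It computes $\phi_{i,j}$ from (12) with its own $z_i$, $\hat\zeta_i$ and $K_i$, and runs

$$\begin{aligned}
u_i&=-\omega^r\gamma\,(\hat s_i+K_i\operatorname{sgn}\hat s_i),&\hat s_i&=s(\hat\zeta_i,K_i),\\
\dot{\hat\zeta}_{i,j}&=\omega(\hat\zeta_{i,j-1}-\Gamma^{2-j}\phi_{i,j-1}),&\hat\zeta_{i,0}&=0,\\
\dot m_i&=\omega\mu(\|\hat\zeta_i\|+|z_i|-m_i),&K_i&=m_i+\frac{2d_{\max}}{\gamma\omega^r}.
\end{aligned} \tag{18}$$

This protocol is time-invariant. It has linear growth by (6) and the bound on $g_j$.

Let $X=(\mathbf e,\hat\zeta,m)$, which lies in the cone $\mathcal X=\{m\ge0\}$. Allowing all the uncertainties of Assumption 2 gives an inclusion

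$$\dot X\in F(X,d_{\max}). \tag{19}$$

The set $F$ is a product of nonempty compact intervals $F_l$. It has closed graph and is positively homogeneous of degree one in $(X,d_{\max})$, and its elements have norm at most $C(\|X\|+d_{\max})$. Solutions therefore exist for all $t\ge0$ [22] and remain in $\mathcal X$. The results below cover all solutions of (19), which include the Filippov solutions of (2), (18).

**Theorem 1.** Let Assumptions 1 and 2 hold. There are positive constants $\gamma,\Gamma,\mu,L_0,T_0$, depending only on $r,n,\bar p,b_{\max}$, with the following property. For any $T>0$, protocol (18) with

$$\omega=\max\{1,\ T_0/T,\ L/L_0\}$$

achieves exact fixed-time tracking by time $T$. The origin $X=0$ is stable, and

$$\begin{aligned}\|X(t)\|&\le Me^{-\omega\mu t}(\|X(0)\|+d_{\max}),\\ |u_i(t)|&\le2d_{\max}+Me^{-\omega\mu t}(\|X(0)\|+d_{\max}),\end{aligned} \tag{20}$$

where $M$ is independent of the solution and of $d_{\max}$.

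*Proof.* Passing to the time $\omega t$ and the input $u_i/\omega^r$ replaces $d_{\max}$ by $d_{\max}/\omega^r$ and $L$ by $L/\omega$. It thus suffices to take $\omega=1$ and $L\le L_0$, and to prove settling by a time $T_0$.

*Step 1: Every subgroup is dissipative.* Take $\delta=1/(4\bar p)$ and the corresponding $\gamma$ from Lemma 3. Let $s_i=s(\zeta_i,K_i)$. Define $u_i^*=u_i$ when $\tilde\zeta_i=0$, and $u_i^*=-\gamma(s_i+K_i\operatorname{sgn}s_i)$ otherwise. By (6) and $\Gamma\ge1$,

$$|u_i-u_i^*|\le CS_i.$$

Split $d_i-u_0=d_i'+d_i''$, with $|d_i'|\le d_{\max}$ and $|d_i''|\le L\|\mathbf e\|$. Put

$$q_i=-(b_iu_i^*+d_i'),\qquad\tilde q_i=b_i(u_i-u_i^*)+d_i''.$$

Since $b_i\ge1$ and $d_{\max}\le\gamma K_i/2$, each $q_i$ satisfies (8). Moreover,

$$z_i^{(r)}=-q_i+w_i,\qquad w_i=\sum_{j=1}^na_{ij}q_j+(H\tilde q)_i,\qquad\|\tilde q\|\le C\sum_{j=1}^n(S_j+LR_j). \tag{21}$$

Let $\mathcal I$ be any set of followers and $\mathcal J$ its complement. By (1) and the choice of $\delta$,

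$$\sum_{i\in\mathcal I}p_i\Big[-(1-2\delta)|q_i|+\sum_{j=1}^na_{ij}|q_j|\Big]\le-\frac12\sum_{\mathcal I}|q_i|+\bar p\sum_{\mathcal J}|q_j|.$$

Define $V_{\mathcal I}=\sum_{\mathcal I}(p_i\ell_i+\beta W_i)$. Since $\|z^{(r)}\|\le\bar p(\|q\|+\|\tilde q\|)$, one can fix $\beta>0$ so that the terms $C|z_i^{(r)}|$ of (14) contribute at most $\frac14(\|q\|+\|\tilde q\|)$ to $\dot V_{\mathcal I}$.

Whenever $(\zeta_i,\tilde\zeta_i)\ne0$, protocol (18) gives $|\dot K_i|\le2\mu(R_i+S_i)$. Adding (9) and (14) therefore yields

$$\begin{aligned}\dot V_{\mathcal I}\le{}&-\frac14\sum_{\mathcal I}|q_i|-\sum_{\mathcal I}(R_i+c\beta\Gamma S_i)\\&+C_0\Big[\sum_{\mathcal J}|q_j|+\sum_{j=1}^n(S_j+LR_j)+\mu\sum_{\mathcal I}(R_i+S_i)\Big].\end{aligned}$$

Here $c$, $\beta$ and $C_0\ge1$ are independent of $\Gamma,\mu,L$ and $\mathcal I$. Choose $\Gamma\ge1$ with $c\beta\Gamma\ge C_0+1$. Set $L_0=1/(4C_0)$ and require $\mu\le1/(2C_0)$. With $D_i=|q_i|+R_i+S_i$, one obtains

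$$\dot V_{\mathcal I}\le-\frac14\sum_{i\in\mathcal I}D_i+C_0\sum_{j\notin\mathcal I}D_j\qquad\text{for every }\mathcal I. \tag{22}$$

*Step 2: The error decays faster than the memory.* Write $V$ for the storage of the whole network. Lemmas 3 and 4 give

$$c\sum_i(\|\zeta_i\|+\|\tilde\zeta_i\|)\le V\le C\sum_i(R_i+S_i).$$

Thus (22) implies $\dot V\le-c_0V$, with $c_0$ independent of $\mu$. Fix $\mu=\min\{c_0/2,1/(2C_0)\}$. From now on, constants may depend on $\Gamma$ and $\mu$. We have

$$\dot V\le-2\mu V,\qquad\dot K_i\ge-\mu K_i,\qquad D_i\le C(K_i+V), \tag{23}$$

where the last inequality uses (6).

The filter equation now gives $\|X(t)\|\le Ce^{-\mu t}(\|m(0)\|+V(0))$. The function $V$ is continuous, vanishes at $X=0$, and is at most $C(\|X\|+d_{\max})$. Stability and the first bound in (20) follow.

*Step 3: The gains separate into two groups.* Suppose that $V>0$ on $[0,T^*]$. By (23), the effective gains $k_i=K_i/V$ satisfy $\dot k_i\ge\mu k_i$.

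Let $0<\eta\le1\le\Lambda$ be constants chosen below. Each set $\{t:\eta\le k_i(t)\le\Lambda\}$ is an interval of length at most $\mu^{-1}\ln(\Lambda/\eta)$. Removing these $n$ intervals leaves at most $n+1$ intervals. On each remaining interval, the followers split into two fixed sets,

$$\mathcal I=\{i:k_i>\Lambda\},\qquad\mathcal J=\{j:k_j<\eta\}.$$

We show that no remaining interval is longer than 2. Suppose that one contains $[t_0,t_0+2]$, and put $t_1=t_0+1$. On this interval, (23) gives

$$C_0\sum_{\mathcal J}D_j\le C_2V, \tag{24}$$

with $C_2$ independent of $\eta$ and $\Lambda$.

*Step 4: The agents with large gains settle.* Set $\Lambda=\max\{8C_2,24\}$. If $\mathcal I\ne\emptyset$, let $\underline K=\min_{\mathcal I}K_i$, so that $\underline K>\Lambda V$. Whenever $V_{\mathcal I}>0$, some $i\in\mathcal I$ has $D_i\ge K_i$. Then (22) and (24) give

$$\dot V_{\mathcal I}\le-\underline K/4+C_2V\le-\underline K/8.$$

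On $[t_0,t_1]$, one has $\underline K\ge e^{-1}\Lambda V(t_0)>8V(t_0)$. Hence $V_{\mathcal I}$ reaches zero by $t_1$ and stays zero on $[t_1,t_1+1]$. This is trivially true if $\mathcal I$ is empty.

Substituting $\dot V_{\mathcal I}=0$ into (22) bounds the inputs of these agents as well. Together with (24), it gives

$$\sum_{i=1}^nD_i\le CV(t_1)\quad\text{a.e. on }[t_1,t_1+1]. \tag{25}$$

*Step 5: Another agent must charge its memory.* At time $t_1$,

$$V=V_{\mathcal J}\le Cn\eta V+C\sum_{\mathcal J}(\|\zeta_j\|+\|\hat\zeta_j\|).$$

If $Cn\eta\le1/2$, some $j\in\mathcal J$ therefore satisfies

$$\|\zeta_j(t_1)\|+\|\hat\zeta_j(t_1)\|\ge cV(t_1).$$

On $[t_1,t_1+1]$, relations (21) and (25) give $|z_j^{(r)}|\le CV(t_1)$. Linear growth of the observer and $K_j\le V$ give $\|\dot{\hat\zeta}_j\|\le CV(t_1)$.

Apply Taylor's formula and the equivalence of norms on polynomials of degree less than $r$. For $0<\theta\le1$,

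$$\int_{t_1}^{t_1+\theta}\big(|z_j|+\theta^{r-1}\|\hat\zeta_j\|\big)dt\ge c\theta^r\big(\|\zeta_j(t_1)\|+\|\hat\zeta_j(t_1)\|\big)-C\theta^{r+1}V(t_1).$$

For a small fixed $\theta$, the right side is at least $c_2V(t_1)$, with $c_2>0$ independent of $\eta$. The filter equation gives

$$K_j(t_1+1)\ge\mu e^{-1}c_2V(t_1)\ge\mu e^{-1}c_2V(t_1+1).$$

Choosing also $\eta\le\mu c_2/e$ contradicts $j\in\mathcal J$. Consequently,

$$T^*\le T_0:=\frac n\mu\ln\frac\Lambda\eta+2(n+1).$$

Since $V$ is continuous and nonincreasing, it vanishes for all $t\ge T_0$. Then $\zeta=\hat\zeta=0$, and $\mathbf e=0$ because $H$ is invertible.

After $T_0$, one has $|u_i|\le\gamma K_i=2d_{\max}+\gamma m_i$. Before $T_0$, linear growth bounds $u_i$. This proves the second bound in (20). ∎

**Remark 1.** If the relative derivatives are measured, the observer can be removed by setting $\hat\zeta_{i,j}=\omega^{j-r}\zeta_{i,j}$. The proof applies with $W_i=S_i=0$, and each controller then has one state.

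**Remark 2.** The theorem holds from every controller state. If a temporary fault displaces the agents or corrupts their controllers, leaving $m_i\ge0$, exact tracking returns within time $T$ after the fault ends. Nothing has to be detected or restarted.

### D. Robustness to Sampling, Delay and Noise

**Definition 2.** A locally Lipschitz curve $X:[0,\infty)\to\mathcal X$ is a *$(\Delta,\nu)$-solution* if, for a.e. $t$ and each component $l$, one has $\dot X_l(t)\in F_l(X',d_{\max})$ for some $X'\in\mathcal X$, depending on $l$ and $t$, with

$$\|X'-X(t)\|\le\nu+2\max_{t'\in[t-\Delta,t]}\|X(t')-X(t)\|. \tag{26}$$

Here $X(t)=X(0)$ for $t<0$.

This allows noise of magnitude $\nu$ in every relative position. It also allows asynchronous sampling, link-dependent measurement delays and input delays, provided that no data used are older than $\Delta$. Explicit Euler integration of the controller, linearly interpolated, is included for steps of at most $\min\{\Delta,1/(\omega\mu)\}$.

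**Theorem 2.** In the setting of Theorem 1, there is $\alpha>0$ with the following property. For every $\varepsilon>0$ there are $\Delta^*>0$ and $M_\varepsilon$, independent of $X(0)$, $d_{\max}$ and $\nu$, such that all $(\Delta,\nu)$-solutions with $\Delta\le\Delta^*$ satisfy

$$\|X(t)\|\le M_\varepsilon\big(e^{-\alpha t}\|X(0)\|+d_{\max}+\nu\big),\qquad t\ge0, \tag{27}$$

$$\|\mathbf e(t)\|\le\varepsilon\big(e^{-\alpha t}\|X(0)\|+d_{\max}\big)+M_\varepsilon\nu,\qquad t\ge T. \tag{28}$$

*Proof.* By (20), choose $T_1\ge2T$ so that solutions of (19) with $\|X(0)\|\le1$ and $d_{\max}\le1$ satisfy $\|X(t)\|\le1/4$ for $t\ge T_1/2$.

We claim that there is $\eta\in(0,1]$ with the following property. If $\|X(0)\|\le1$, $d_{\max}\le1$, and all evaluation errors $\|X'-X(t)\|$ on $[0,2T_1]$ are at most $\eta$, then

$$\|\mathbf e\|\le\varepsilon/4\ \text{ on }[T,2T_1],\qquad\|X\|\le1/2\ \text{ on }[T_1/2,2T_1]. \tag{29}$$

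Otherwise, take violating curves with $\eta\to0$. Linear growth and Grönwall's inequality make them uniformly bounded and uniformly Lipschitz. Along a subsequence, the curves converge uniformly and $d_{\max}$ converges in $[0,1]$.

Each $F_l$ is upper semicontinuous with compact convex values. Uniform limits of approximate solutions of such an inclusion are solutions [22, §7], and this applies to each component. The limit therefore solves (19). Theorem 1, which includes $d_{\max}=0$, now contradicts the violation of (29). This proves the claim.

Set

$$\varrho_k=\max\{2^{-k}\|X(0)\|,\ d_{\max},\ 2\nu/\eta\}.$$

By (26),

$$\|\dot X(t)\|\le C\Big(\max_{[t-\Delta,t]}\|X\|+d_{\max}+\nu\Big).$$

If $\varrho_0=0$, this forces $X\equiv0$. Otherwise, let $\Delta\le T_1/4$ and suppose that $\|X\|\le\varrho_k$ on $[kT_1-2\Delta,kT_1]$. This holds for $k=0$. Grönwall's inequality gives

$$\|X\|+\|\dot X\|\le C_3\varrho_k\quad\text{a.e. on }[kT_1-\Delta,(k+2)T_1],$$

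with $C_3$ independent of $k$ and $\Delta$. Take $\Delta^*=\min\{T_1/4,\eta/(4C_3)\}$. The evaluation errors on $[kT_1,(k+2)T_1]$ are then at most $\nu+2\Delta C_3\varrho_k\le\eta\varrho_k$.

By homogeneity, (29) applies to $X(kT_1+\cdot)/\varrho_k$. Its second bound gives the induction hypothesis for $k+1$. Its first bound gives $\|\mathbf e\|\le\varepsilon\varrho_k/4$ on $[kT_1+T,(k+2)T_1]$.

These intervals cover $[T,\infty)$, and $2^{-k}\le4\cdot2^{-t/T_1}$ for $t\le(k+2)T_1$. Both estimates follow with $\alpha=(\ln2)/T_1$. ∎

The following elementary facts show what cannot be improved. Part (i) is the Grönwall obstruction discussed in [10], and part (ii) is a form of the objection raised in [7].

**Proposition 1.** Consider one follower with $e^{(r)}=u$.

- (i) If $|u|\le a(t)(1+\|\mathbf e\|)$ with $a$ integrable on $[0,T]$, then $\|\mathbf e(T)\|\to\infty$ as $\|\mathbf e(0)\|\to\infty$.
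- (ii) Let a memoryless time-invariant state feedback achieve fixed-time tracking. If its initial input is held on $[0,\Delta]$, then $\|\mathbf e(\Delta)\|/(1+\|\mathbf e(0)\|)$ is unbounded over initial states, for every $\Delta>0$.
- (iii) Every input giving $\mathbf e(T)=0$ satisfies $\operatorname{ess\,sup}|u|\ge c\|\mathbf e(0)\|$, where $c$ depends only on $r$ and $T$.

*Proof.* Part (i) follows from $\frac d{dt}\ln(1+\|\mathbf e\|)\ge-1-a(t)$. For (ii), part (i) shows that $|u(\mathbf e)|/(1+\|\mathbf e\|)$ is unbounded, and $e^{(r-1)}(\Delta)=e^{(r-1)}(0)+\Delta\,u(\mathbf e(0))$. For (iii), integrate the chain backward from $T$. ∎

Thus the single state in Remark 1 cannot be removed, and the linear dependence of the input bound (20) on the initial error has optimal order.

### E. Fixed-Time Distributed Average Tracking Control

**Corollary 1.** Let $n$ labelled agents obey (2), with $1\le b_i\le b_{\max}$ and $|d_i|\le d_{\max}$, on a fixed strongly connected digraph. Agent $i$ measures $x_i$ and a reference $\xi_i$ whose $(r-1)$th derivative has a known Lipschitz constant $a_{\max}$. For every $T>0$ there is a time-invariant protocol of linear growth, tuned to the graph and broadcasting $n$ scalars per agent, such that

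$$x_i(t)=\frac1n\sum_{l=1}^n\xi_l(t)\qquad\text{for all }i\text{ and }t\ge T,$$

from every initial state.

*Proof.* For each $l$, agent $i$ simulates an integrator chain of order $r$ and broadcasts its position $\hat\xi_{il}$. These chains run (18) with leader $\xi_l$, sensed by agent $l$, and deadline $T/2$. Strong connectivity gives Assumption 1, so $\hat\xi_{il}=\xi_l$ after $T/2$.

Each physical agent simultaneously runs the one-follower version of (18), with leader $\frac1n\sum_l\hat\xi_{il}$, uncertainty bound $d_{\max}+a_{\max}$ and deadline $T/2$. Linear growth excludes finite escape. Apply Theorem 1 from time $T/2$. ∎

## IV. Examples

The examples are analytical, and no simulations are reported.

**Example 1.** For the double integrators of [1], one has $\kappa=1$ and may take $P=1$. Equation (4) is then quadratic. Write $\hat\zeta=(\hat v,\hat z)$ and $a=\lambda_2\Gamma(\hat z-z)$. Each follower runs

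$$\begin{aligned}
\phi&=\max\{|a|,\sqrt{K|a|}\}\operatorname{sgn}a,& K&=m+2d_{\max}/(\gamma\omega^2),\\
\dot{\hat z}&=\omega(\hat v-\phi),&\dot{\hat v}&=-\omega\Gamma\max\{2|\phi|,K\}\operatorname{sgn}\phi,\\
\hat s&=\hat v+\tfrac12\Big(\hat z+\sqrt{\hat z^2+4K|\hat z|}\,\operatorname{sgn}\hat z\Big),&u&=-\omega^2\gamma(\hat s+K\operatorname{sgn}\hat s),\\
\dot m&=\omega\mu(|z|+|\hat z|+|\hat v|-m).
\end{aligned}$$

No signal appears in a denominator. The sliding variable has the form $\hat v+h\hat z$, as in [1], but its slope is generated by the memory.

**Example 2.** On the directed chain $0\to1\to\dots\to n$, equation (1) gives $p_j=n-j+1$, so one may take $\bar p=n$. Consider the open-loop unstable agents

$$\ddot x_0=x_0+\sin\dot x_0+f_0(t),\qquad\ddot x_i=x_i+\sin\dot x_i+b_i(t)u_i+f_i(t),$$

with $|f_i|\le1$ for $i=0,\dots,n$ and $1\le b_i\le2$. Assumption 2 holds with $d_{\max}=2$ and $L=1$. Tuned as in Theorem 1, the controller of Example 1 gives exact tracking by any assigned time, with each follower measuring only its position relative to its predecessor.

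## V. Conclusions

Exact fixed-time tracking has been obtained by time-invariant output feedback of linear growth, for perturbed integrator chains of any order $r\ge2$ on fixed leader-rooted digraphs. One scalar per agent decays exponentially, while all tracking and observer errors vanish by the deadline. The same protocol has a sampling and delay margin for practical stability that does not depend on the initial state.

The inputs are discontinuous, and the tuning requires the network size and bounds on $\bar p$ and on the uncertainties. The constants have not been optimized and may be large. Sharp gains and switching graphs are left open.
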